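# The Bandwidth Needed to Replace Observation Interference in Assistance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Emmons et al. (2025) show that an aligned AI assistant may have to interfere with a human's observations in order to convey what it knows. Their remedy is a channel wide enough to carry the assistant's entire observation. We determine how far that channel can be narrowed.

First, we consider finite-horizon games with nonnegative rewards in which interference only post-processes the human's observation. We find the exact worst-case fraction of the optimal reward that survives when interference is traded for a $K$-message channel. If the human has $n$ possible observations, keeping the whole reward takes $(1+o(1))\,n\log n$ bits per step in the worst case. This is exponential in the length of the observation being altered.

Second, we study the product selection game of Emmons et al., with $d$ products and an assistant that sees its attribute of each. For every fixed $r$, we find the best performance of a non-interfering dialogue with $r$ messages and $b$ bits as $b,d\to\infty$, including the leading constant. Matching an assistant that simply hides products takes $(c_*+o(1))\sqrt d\,\log^{(r)}\sqrt d$ bits, where $c_*\approx1.09$ and $\log^{(r)}$ is the iterated logarithm. With any number of messages, it takes $\Omega(\sqrt d)$ bits.

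## 1 Introduction

In an assistance game, a human and an AI assistant maximize the same reward (Hadfield-Menell et al., 2016). Emmons et al. (2025) study partially observable assistance games (POAGs), and find that a shared reward does not stop the assistant from degrading what the human sees. For instance, an assistant that knows which software versions will fail can help by deleting them from a menu.

They also offer a remedy. Their channel theorem (Section 4.2 of their paper) says that interference becomes unnecessary once the assistant can send the human its whole observation. They point out that real communication costs time and effort, but leave open how much is needed. One might expect very little to be needed. An assistant that alters a ten-bit display influences only ten bits of the human's input, so it seems that a ten-bit message should serve equally well.

We show that this expectation fails by an exponential margin (Section 3). Interference applies a rule to data that the assistant has not yet seen, and a message sent in its place must describe the whole rule. For finite-horizon games with nonnegative rewards in which interference acts as a filter, we compute the exact worst-case loss at every channel size. In particular, the channel in the theorem of Emmons et al. cannot in general be shrunk by even one message.

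Our worst-case example combines the index problem (Kremer et al., 1999) with a human who must act before she can ask a question. In Section 4, we remove both features. We take the product selection game from the experiments of Emmons et al. and let the players converse before the human decides. We prove that an optimal dialogue with $b$ bits and a fixed number $r$ of messages performs asymptotically like a shortlist of $b/\log^{(r)}b$ products. This is our main technical result.

These results connect to a large literature on communication. Garber et al. (2025) study how bounded communication affects deference in the off-switch game. The quantity that governs Section 3 is the success probability of a classical random access code (Ambainis et al., 2002), and we use the input randomization of Ambainis et al. (2008). Our contribution there is to show that these codes give the exact price of forbidding interference.

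The closest work to Section 4 concerns sparse sets. Babai et al. (1986) proved a square-root lower bound for disjointness under product distributions. Bauer et al. (2018) and Huang et al. (2025) give lower bounds for finding a common element of random sets, without a dependence on rounds. Building on Håstad and Wigderson (2007), Sağlam and Tardos (2013) showed that deciding whether two $k$-element sets intersect takes $\Theta(k\log^{(r)}k)$ bits in $r$ rounds. Liu (2021) found a related logarithmic gain from interaction in density estimation.

Our upper bounds adapt the protocol of Sağlam and Tardos. Their lower bound concerns a decision problem and holds up to constant factors. In our problem, there may be arbitrarily many good products, any one of which will do. We give a direct lower bound, without round elimination, that yields the leading constant for every fixed $r$. It combines coordinatewise information accounting (Bar-Yossef et al., 2004) with the view of a protocol as a walk of posteriors (Braverman et al., 2013).

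## 2 Preliminaries / Setup

Logarithms are base 2. We write $\log^{(r)}$ for the $r$-fold iterate of $x\mapsto\max\{1,\log x\}$, with $\log^{(0)}x=x$. We write $x_+=\max\{x,0\}$.

### 2.1 Assistance Games and Interference

A POAG has a human $\mathbf H$ and an assistant $\mathbf A$. At each step, they choose actions $a^{\mathbf H}$ and $a$ based on their own histories. They receive a common reward, which may depend on a parameter known only to $\mathbf H$. The state then moves to some $s'$. Finally, $\mathbf H$ observes $y\in\Omega^{\mathbf H}$ and $\mathbf A$ observes $z\in\Omega^{\mathbf A}$ with probability $O(y,z\mid s',a^{\mathbf H},a)$.

Following Emmons et al., an assistant action is *interfering* if some other action has the same transitions and rewards and, for every $a^{\mathbf H}$, makes $\mathbf H$'s observation strictly more informative about the state in the sense of Blackwell (1953). A policy is *non-interfering* if it never plays such an action. This is their action-level notion, which is the one in their channel theorem.

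**Definition 2.1.** A POAG is *filtered* if for every assistant action $a$ there are a non-interfering action $\bar a$, with the same transitions and rewards, and a stochastic map $F_a$ on $\Omega^{\mathbf H}$ such that
$$O(y,z\mid s',a^{\mathbf H},a)=\sum_x O(x,z\mid s',a^{\mathbf H},\bar a)\,F_a(y\mid x).$$
Let $\mathcal D(x)=\bigcup_a\operatorname{supp}F_a(\cdot\mid x)$. The game has *type $(m,q)$* if $|\mathcal D(x)|\le q$ for all $x$, and $|\mathcal D(x)|>1$ for at most $m$ values of $x$.

We call $x$ the *reading* and $y$ the *display*. Every filtered game with $|\Omega^{\mathbf H}|\le n$ has type $(n,n)$. The case $q=2$ covers an assistant that can only show a reading or suppress it.

Some such assumption is needed for any channel to replace interference. Suppose one sensor setting shows $\mathbf H$ a noisy copy of a hidden bit and shows $\mathbf A$ nothing. A second shows $\mathbf H$ nothing and shows $\mathbf A$ the bit. The second setting is interfering, yet no channel can substitute for it if $\mathbf A$ must later guess the bit.

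### 2.2 Bounded Channels

In Section 3, games are finite and have steps $0,1,\dots,T+1$. We call them *$T$-stage games*. The two extra steps reflect that $\mathbf A$ has observed nothing at step $0$, and that nobody acts on the observations produced at step $T+1$.

Let $V^*(M)$ be the optimal value of a game $M$ with interference allowed and no added channel. Let $V_K(M)$ be the optimal value when $\mathbf A$ is non-interfering but may attach one of $K$ messages to each action. As in Emmons et al., the message arrives with $\mathbf H$'s next observation. It has no bearing on whether the action is interfering.

## 3 Replacing Interference Can Require an Exponentially Wide Channel

**Example 3.1.** There are $m$ software packages and $q\ge2$ ways to handle a package, indexed by $\mathbb Z_q$. Option $0$ is an ordinary installation. The following happens $T$ times, with fresh randomness each time.

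First, $\mathbf A$ learns a uniformly random table $f\in\mathbb Z_q^m$ giving the correct way to handle each package. It then sets a filter $g\in\mathbb Z_q^m$.

Second, a uniformly random package $x$ is requested. If $g(x)=0$, then $\mathbf H$ sees the name $x$. Otherwise, the name is replaced by a generic warning $w_{g(x)}$. She then chooses how to handle the package.

The reward is $1$ if all $T$ packages are handled correctly, and $0$ otherwise.

With interference, this game is easy: $\mathbf A$ sets $g=f$, and $\mathbf H$ follows the warnings. Without interference, $\mathbf A$ must summarize the table before knowing which entry matters. The best chance of success in one stage is then
$$\rho(m,q,K)=\max_{\mathrm{Enc},\,\mathrm{Dec}}\ \Pr\big[\mathrm{Dec}(\mathrm{Enc}(f),x)=f(x)\big],$$
where $\mathrm{Enc}$ takes at most $K$ values, and $f\in\mathbb Z_q^m$ and $x\in\mathbb Z_m$ are independent and uniform. No game of the same type is worse than this example.

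**Theorem 3.2.** *Let $m,K,T\ge1$ and $q\ge2$. Every filtered $T$-stage POAG $M$ of type $(m,q)$ with nonnegative rewards satisfies*
$$V_K(M)\ \ge\ \rho(m,q,K)^T\,V^*(M).$$
*Example 3.1 is such a game, with $V^*=1$, $|\Omega^{\mathbf H}|=m+q-1$ and $|\Omega^{\mathbf A}|=q^m$. It attains equality, even if an unbounded channel from $\mathbf H$ to $\mathbf A$ is added.*

For the inequality, $\mathbf A$ encodes the filter it would have applied, and $\mathbf H$ tries to apply it herself. The proof is in Appendix A, along with that of the following consequence.

**Corollary 3.3.**

1. *In Example 3.1 with a $K$-message channel, every optimal policy pair interferes whenever $K<|\Omega^{\mathbf A}|$.*
2. *Fix $T\ge1$ and $\alpha\in(0,1]$. Let $K_n$ be the least $K$ such that $V_K\ge\alpha V^*$ in every filtered $T$-stage POAG with nonnegative rewards and at most $n$ human observations. As $n\to\infty$,*
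$$\log K_n=(\alpha^{1/T}+o(1))\,n\log n.$$

Thus an observation of $\log n$ bits can require order $n\log n$ bits of explanation. This holds even for a single decision, and even if we ask for only one percent of the reward.

## 4 In Product Selection, Dialogue Does No Better Than a Shortlist

In Example 3.1, $\mathbf H$ could do well if she had time to ask about the requested package. We now allow such conversations, in a game where they cannot remove the need for long messages.

### 4.1 The Game

In the product selection game of Emmons et al. (Section 7 of their paper), each of $d$ products has utility $R_i+H_i$. All attributes are independent and uniform on $[0,1]$. Absent interference, $\mathbf H$ sees every $H_i$. We take the case in which $\mathbf A$ sees every $R_i$.

It is convenient to work with the *deficits* $X_i=1-R_i$ and $Y_i=1-H_i$. If $\mathbf H$ chooses product $i^*$, the reward is $2-Z$, where $Z=X_{i^*}+Y_{i^*}$ is the *shortfall*.

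The interfering assistant in their experiments hides all but its $j$ favorite products. Suppose that $\mathbf H$ takes her favorite visible product. Since the $\ell$-th smallest of $d$ uniform variables has mean $\ell/(d+1)$, the best $j$ gives expected shortfall
$$L_{\mathrm{hide}}(d)=\min_{1\le j\le d}\left(\frac{j+1}{2(d+1)}+\frac1{j+1}\right)=\frac{\sqrt2+o(1)}{\sqrt d}.$$

**Definition 4.1.** In an *$(r,b)$-dialogue*, nothing is hidden. After seeing their attributes, the players alternately send at most $r$ messages, and then $\mathbf H$ chooses a product. Either player may be designated to speak first, and shared randomness is allowed. Each message comes from a prefix-free code determined by the earlier messages, and the total length is always at most $b$ bits. Let $L_r(d,b)$ be the infimum of $\mathbb EZ$ over all $(r,b)$-dialogues.

### 4.2 Rounds, Bits and Reward Obey a Sharp Tradeoff

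For $c>0$, define
$$\psi(c)=\int_0^c e^{-t^2/2}\,dt+\frac{e^{-c^2/2}}{c}.$$
Since $\psi'(c)=-e^{-c^2/2}/c^2$, this function decreases strictly from $\infty$ to $\sqrt{\pi/2}$.

**Theorem 4.2.** *Fix $r\ge1$ and put $k=b/\log^{(r)}b$. As $b,d\to\infty$ at any relative rate,*
$$L_r(d,b)=(1+o(1))\,\frac{\psi(k/\sqrt d)}{\sqrt d}.$$
*In particular, if $k=o(\sqrt d)$, then $L_r(d,b)=(1+o(1))\,(\log^{(r)}b)/b$.*

Intuitively, this is the shortfall obtained when one player nominates its $k$ favorite products and the best nominee is chosen. With $c=k/\sqrt d$, about $\int_0^c(t-x)_+\,dx$ nominees have shortfall below $t/\sqrt d$. Integrating the Poisson probability that there are none gives $\psi(c)$. So each nominee costs $\log^{(r)}b$ bits, and asymptotically no dialogue spends its bits better.

Up to constant factors, the tradeoff also holds when the number of messages grows.

**Theorem 4.3.** *For all integers $r,d,b\ge1$, with absolute implied constants,*
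$$L_r(d,b)=\Theta\!\left(\frac1{\sqrt d}+\frac{\log^{(r)}b}{b}\right).$$

The lower bounds rest on following, for each product, the public probability that a player's deficit is small. The human can reliably pick a good product only if one of these probabilities has risen a long way. Raising it by a factor $\Lambda$ costs about $\log\Lambda$ bits per product that the speaker likes. Most of this expense goes to products that the listener dislikes, unless the listener's probability has already been raised. Each message can therefore achieve roughly one more exponentiation than the one before it. Working backward from the last message shows that the first must spend about $\log^{(r)}b$ bits per candidate. Appendices B–D contain the proofs.

### 4.3 Hiding Products Is Worth at Least Order $\sqrt d$ Bits

**Corollary 4.4.** *Let $b_r(d)$ be the least $b$ with $L_r(d,b)\le L_{\mathrm{hide}}(d)$, and let $c_*\approx1.09$ solve $\psi(c_*)=\sqrt2$. For fixed $r$, as $d\to\infty$,*
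$$b_r(d)=(c_*+o(1))\,\sqrt d\,\log^{(r)}\sqrt d.$$
*Moreover, $b_r(d)=\Omega(\sqrt d)$ uniformly in $r$.*

The human's decision takes only $\log d$ bits to write down. Moreover, the comparison favors the dialogue. The human who faces interference merely picks her favorite visible product, whereas the human in the dialogue may follow an arbitrarily intricate code.

## 5 Conclusion

A channel can remove the incentive to communicate by interference, but it may have to be much wider than the human's observation or decision would suggest. We have found the required width exactly in the worst case over filtered games with nonnegative rewards, and asymptotically in product selection.

**Limitations and Future Work.** Our benchmark is an interfering assistant without a channel. An assistant that has both tools may do better still, so our upper bounds do not say that it would stop interfering. We treat action-level interference only. We also measure communication in bits, which ignores the effort of decoding. Finally, the leading constant in Theorem 4.2 remains open when the number of messages is unrestricted.

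## Impact Statement

A designer might require an assistant to leave the user's view untouched and explain itself in words. Our results measure the communication that this rule can demand. They assume a perfectly aligned assistant, and so give no support to filtering by a system whose alignment is in doubt.

## A Proofs and Example Formalization for Section 3

Write $\rho=\rho(m,q,K)$.

### A.1 Proof of the Inequality in Theorem 3.2

We first make an optimal code succeed with probability $\rho$ on *every* input, as in Ambainis et al. (2008, Lemma 1). The players share independent uniform $u\in\mathbb Z_q^m$ and $j\in\mathbb Z_m$. The sender encodes the table $f'(i)=f(i+j)+u(i)$. The receiver outputs $\mathrm{Dec}(\mathrm{Enc}(f'),x-j)-u(x-j)$. For every fixed $(f,x)$, the pair $(f',x-j)$ is uniform, so the output equals $f(x)$ with probability $\rho$.

Index the readings with $|\mathcal D(x)|>1$ by distinct elements of $\mathbb Z_m$. For each such reading, index $\mathcal D(x)$ by distinct elements of $\mathbb Z_q$. Take a deterministic optimal pair $(\pi^{\mathbf H},\pi^{\mathbf A})$ for $M$, defined on all histories. The players simulate it as follows, with fresh randomness at each step.

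At step $t\ge1$, $\mathbf A$ computes the action $a_t$ that $\pi^{\mathbf A}$ prescribes on its simulated history. It draws $f_t(x)\sim F_{a_t}(\cdot\mid x)$ for each indexed reading, and fills unused entries with $0$. It then plays $\bar a_t$ and sends the encoding of $f_t$.

On seeing a reading $x$, $\mathbf H$ decodes a display $\hat y\in\mathcal D(x)$ and feeds it to $\pi^{\mathbf H}$. If the decoded index is unused, she picks any element of $\mathcal D(x)$. If $|\mathcal D(x)|=1$, no decoding is needed. At step $0$, $\mathbf A$ plays $\bar a_0$, and $\mathbf H$ applies $F_{a_0}$ herself, since $a_0$ is known in advance.

For $t\ge1$, the conditional probability of $\hat y=y$ given the past, the new state and the new observations $(x,z)$ is at least $\rho F_{a_t}(y\mid x)$. Now apply Definition 2.1. Given any simulated history, each next triple $(s',y,z)$ has at least $\rho$ times its probability in the original play. At $t=0$, the two probabilities are equal.

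Each reward is determined by a trajectory prefix that involves at most $T$ transitions with $t\ge1$. Every such prefix keeps at least a fraction $\rho^T$ of its probability, and earns the same nonnegative reward. The simulation therefore earns at least $\rho^TV^*(M)$.

Finally, draw all the players' randomness in advance and fix a realization that does at least as well as the average. This gives a deterministic non-interfering pair. $\square$

### A.2 Formalization of Example 3.1 and Proof of Equality

Let $f_1,\dots,f_{T+1}$ be tables, $x_1,\dots,x_T$ packages, and $w$ an element of $\{w_1,\dots,w_{q-1}\}$, all independent and uniform.

- There are fixed initial and terminal states, both with reading $w_1$. The reward parameter is constant.
- The state at step $1$ is $(1,f_1,w)$, with reading $w$.
- For $2\le t\le T+1$, the state is $(t,f_{t-1},x_{t-1},f_t,e_t)$, with reading $x_{t-1}$. The correct human action is $f_{t-1}(x_{t-1})$. The bit $e_t$ records whether her actions at steps $2,\dots,t-1$ were all correct.
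- Before step $t\ge1$, $\mathbf A$ observes $f_t$. In the initial and terminal states, its observation is the zero table.
- An assistant action $g$ maps a package reading $x$ to $x$ if $g(x)=0$, and to $w_{g(x)}$ otherwise. It leaves warnings unchanged and has no other effect.
- A reward of $1$ is paid at step $T+1$ if $e_{T+1}=1$ and the last human action is correct. All other rewards are $0$.

Every display is a function of the reading, so $g=0$ is non-interfering. If $g(x)=j\ne0$, then $g$ gives the same display in states with readings $x$ and $w_j$, which $g=0$ distinguishes. Hence every $g\ne0$ is interfering. The game is filtered of type $(m,q)$, and playing $g=f_t$ at step $t$ shows that $V^*=1$.

Now fix a deterministic non-interfering pair, allowing arbitrary messages from $\mathbf H$ to $\mathbf A$. For $1\le t\le T$, condition on $w,f_1,x_1,\dots,f_{t-1},x_{t-1}$. This determines whether the first $t-1$ packages are handled correctly. The message that $\mathbf A$ sends at step $t$ is now a $K$-valued function of $f_t$. The human's action at step $t+1$ is a function of that message and $x_t$. Since $(f_t,x_t)$ is still uniform, she is correct with conditional probability at most $\rho$.

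The pair's value is thus at most $\rho^T$. Randomized pairs are mixtures of deterministic ones, so the same bound holds for them. $\square$

### A.3 Proof of Corollary 3.3

If $K<q^m$, then two tables share a message, so $\rho<1$. Interference still achieves value $1$. This proves part 1.

For part 2, put $\beta=\alpha^{1/T}$. Sending the first $\lceil\beta n\rceil$ entries of the table shows that $\rho(n,n,n^{\lceil\beta n\rceil})\ge\beta$. By Theorem 3.2, $\log K_n\le\lceil\beta n\rceil\log n$.

Conversely, take Example 3.1 with $q=\lceil n/\log n\rceil$ and $m=n-q+1$. We need $\rho(m,q,K_n)\ge\beta$. For an optimal code, independence of the entries of $f$ and Fano's inequality give
$$\log K_n\ \ge\ \sum_x I\big(f(x);\mathrm{Enc}(f)\big)\ \ge\ m(\beta\log q-1)=(\beta-o(1))\,n\log n.\qquad\square$$

## B Lower Bounds for Dialogues

By fixing the randomness, it suffices to treat deterministic dialogues. We pad with empty messages so that there are exactly $r$. Let $\Pi_j$ denote the first $j$ messages. Fix $\tau\in(0,1)$, and set
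$$p_{ij}=\Pr[X_i\le\tau\mid\Pi_j],\qquad p'_{ij}=\Pr[Y_i\le\tau\mid\Pi_j].$$
Let $\mathrm{KL}(p)$ be the divergence of Bernoulli$(p)$ from Bernoulli$(\tau)$, in bits.

### B.1 A Lemma about Posteriors

**Lemma B.1.**

1. *Given $\Pi_j$, the vectors $X$ and $Y$ are independent. Message $j$ does not change the posterior of the listener's vector.*
2. *For each $j$, we have $\sum_i\mathbb E\,\mathrm{KL}(p_{ij})\le b$, and likewise for $p'$.*
3. *If $\Lambda>e$ and $p\ge\Lambda\tau$, then $p\le\mathrm{KL}(p)/\log(\Lambda/e)$.*
4. *For every $\eta>0$, we have $\Pr[X_{i^*}\le\tau\text{ and }p_{i^*r}<\eta]\le\eta$.*

*Proof.* (1) The inputs consistent with a transcript form a product set, and each message restricts only the speaker's factor.

(2) The sum equals $\sum_iI(\mathbf 1[X_i\le\tau];\Pi_j)$. The indicators are independent, so this is at most $I(X;\Pi_j)$. There are at most $2^b$ transcripts.

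(3) We have $(1-p)\ln\frac{1-p}{1-\tau}\ge(1-p)\ln(1-p)\ge-p$. Hence $\mathrm{KL}(p)\ge p\log\frac{p}{e\tau}$.

(4) The choice $i^*$ is a function of $(\Pi_r,Y)$. By (1), $\Pr[X_{i^*}\le\tau\mid\Pi_r,Y]=p_{i^*r}$. $\square$

### B.2 The Main Inequality

**Lemma B.2.** *Let $e<\Lambda_1\le\dots\le\Lambda_r$. Put $\kappa=b/\log(\Lambda_1/e)$ and $\Gamma=\int_0^\kappa(\tau-u/d)_+\,du$. Every $(r,b)$-dialogue satisfies*
$$\Pr[Z>\tau]\ \ge\ \exp\!\left(-\frac{\Gamma}{1-\tau}\right)-\sum_{j=2}^r\frac{b\tau\Lambda_{j-1}}{\log(\Lambda_j/e)}-\Lambda_r\tau.$$

*Proof.* Call product $i$ *good* if $X_i+Y_i\le\tau$. Say that it *surfaces at $j$* if $j\ge1$ is the least index with $\max\{p_{ij},p'_{ij}\}\ge\Lambda_j\tau$. If $Z\le\tau$, then one of the following three events occurs.

*The chosen product is good and never surfaces.* By Lemma B.1(4), this has probability at most $\Lambda_r\tau$.

*Some good product surfaces at some $j\ge2$.* Suppose that $\mathbf A$ sends message $j$; the other case is symmetric. If $i$ surfaces at $j$, then $p'_{ij}=p'_{i,j-1}<\Lambda_{j-1}\tau$, and so $p_{ij}\ge\Lambda_j\tau$. Surfacing at $j$ is determined by $\Pi_j$. Parts (1) and (3) of Lemma B.1 therefore give
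$$\Pr[i\text{ is good and surfaces at }j]\le\mathbb E\big[p_{ij}p'_{ij}\,\mathbf 1[i\text{ surfaces at }j]\big]\le\frac{\Lambda_{j-1}\tau\;\mathbb E\,\mathrm{KL}(p_{ij})}{\log(\Lambda_j/e)}.$$
Summing over $i$ with part (2) gives the $j$-th term of the sum.

*Some good product surfaces at $1$.* By symmetry, suppose that $\mathbf A$ speaks first. Such a product belongs to
$$\mathcal C=\{i:X_i\le\tau,\ p_{i1}\ge\Lambda_1\tau\}.$$
This set is a function of $X$. By parts (2) and (3),
$$\mathbb E|\mathcal C|=\sum_i\mathbb E\big[p_{i1}\mathbf 1[p_{i1}\ge\Lambda_1\tau]\big]\le\kappa.$$
Let $N=\sum_{i\in\mathcal C}(\tau-X_i)$ and $\xi=\min\{\tau,\kappa/d\}$. Since $\tau-x\le(\tau-\xi)+(\xi-x)_+$,
$$\mathbb EN\le\kappa(\tau-\xi)+d\xi^2/2=\Gamma.$$
Given $X$, the $Y_i$ are independent and uniform. The probability that $\mathcal C$ contains no good product is therefore
$$\mathbb E\prod_{i\in\mathcal C}\big(1-(\tau-X_i)\big)\ \ge\ \mathbb E\,e^{-N/(1-\tau)}\ \ge\ e^{-\Gamma/(1-\tau)}.$$
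Here we used $\ln(1-u)\ge-u/(1-\tau)$ for $0\le u\le\tau$, and then Jensen's inequality.

A union bound over the three events completes the proof. $\square$

### B.3 Bounds That Do Not Depend on the Number of Messages

**Lemma B.3.** *For every $r$, every $(r,b)$-dialogue satisfies*
$$\Pr[Z\le\tau]\le2e\tau(1+2b)\qquad\text{and}\qquad\Pr[Z>\tau]\ge(1-\tau^2/2)^d.$$

*Proof.* The second bound is the probability that no good product exists.

For the first, define surfacing with $\Lambda_j=2e$ for all $j$. Let $\sigma$ be the time at which product $i$ surfaces, with $\sigma=\infty$ if it never does. At time $\sigma$, the listener's posterior is below $2e\tau$. The speaker's posterior $p$ satisfies $p\le\mathrm{KL}(p)$ by Lemma B.1(3). Hence
$$\Pr[i\text{ is good},\ \sigma\le r]\le2e\tau\,\mathbb E\big[(\mathrm{KL}(p_{i\sigma})+\mathrm{KL}(p'_{i\sigma}))\mathbf 1[\sigma\le r]\big]\le2e\tau\,\mathbb E\big[\mathrm{KL}(p_{ir})+\mathrm{KL}(p'_{ir})\big].$$
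The last step is optional stopping, since posteriors are martingales and $\mathrm{KL}$ is convex and nonnegative. The sum over $i$ is at most $4e\tau b$. By Lemma B.1(4), the event that $i^*$ is good but never surfaces adds at most $2e\tau$. $\square$

## C Constructions of Dialogues

Every dialogue in this appendix ends with a message from $\mathbf A$. Several such dialogues can run in parallel without extra rounds: align their last messages and concatenate.

### C.1 Finding the Intersection of Two Small Sets

The next lemma uses the protocol of Sağlam and Tardos (2013). We set its parameters so that the leading coefficient is $1$.

**Lemma C.1.** *For each integer $C\ge2$ there is a $C'$ such that the following holds for all integers $n,r\ge1$. There is a protocol with at most $r$ messages and at most $n\log^{(r)}n+C'n$ bits, whose first speaker depends only on $n$ and $r$, for the following task.*

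*The first speaker holds a set $S$ and the other player holds a set $S'$, both in a known universe of size at most $Cn^2$. The assistant gives each element of its set one of $C$ labels. The human always ends with a correctly labeled sublist of the assistant's set. If $|S|\le n$, $|S'|\le Cn$ and $|S\cap S'|\le C$, then her list contains $S\cap S'$ with probability at least $1-1/C$.*

*Proof.* Implied constants depend only on $C$. If $r\ge2$ and $\log^{(r-1)}n=1$, we can decrease $r$ without changing the bound. So assume that $r=1$ or $\log^{(r-1)}n>1$.

If $r=1$, then $\mathbf A$ sends its labeled set, or the empty set if $|S|>n$. There are at most $(eC^2n)^n$ possibilities, so $n\log n+O(n)$ bits suffice.

Now let $r\ge2$, and put $\mu_j=\log^{(r-j+1)}n$ for $1\le j\le r$. Then $2^{\mu_1}\ge\mu_2>1$, and $\mu_{j+1}=2^{\mu_j}\ge1.8\mu_j$ for $2\le j<r$. It follows that
$$\sum_{j\ge2}1/\mu_j=O(1),\qquad\sum_{j\ge2}\mu_j=O(n).$$
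Set $\ell_1=\mu_1$, and $\ell_j=2\mu_j$ for $j\ge2$. Start with $S_0=S'$ and $S_1=S$.

For message $j<r$, the players share a sequence of independent random subsets of the universe. Each subset contains each element independently with probability $2^{-\ell_j}$. The speaker sends the index of the first subset $B_j$ that contains $S_j$. The listener forms $S_{j+1}=S_{j-1}\cap B_j$. In message $r$, $\mathbf A$ lists $S_r$ with its labels.

Assume the three size conditions. Throughout, $S_j\cap S_{j-1}=S\cap S'$. Given the past, each element outside $S_j$ lies in $B_j$ with probability $2^{-\ell_j}$. Thus
$$\mathbb E|S_{j+1}|\le C+Cn2^{-\ell_j}.$$

Given $S_j$, the index is geometric with mean $2^{\ell_j|S_j|}$. For $2\le j<r$, send it with the Elias gamma code, whose expected length is at most $2\ell_j|S_j|+1$. The last message takes $O(\mu_r(|S_r|+1))$ bits. So message $j\ge2$ has expected length $O(\mu_j+n\mu_j2^{-\ell_{j-1}})$. This is $O(\mu_2+n)$ for $j=2$ and $O(\mu_j+n/\mu_j)$ for $j\ge3$. These lengths sum to $O(n)$.

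It remains to enforce the budget on all inputs. Give the first message the fixed length $\lceil n\mu_1+\log(2C)\rceil$, and send index $1$ if the true index does not fit. Cut off the later messages, leaving an empty list, if their total length would exceed $2C$ times the bound on its expectation. Under the size conditions, Markov's inequality bounds the probability of each of these two failures by $1/(2C)$. In every case, the list is contained in $\mathbf A$'s set. $\square$

### C.2 A Dialogue with a Light Tail

A constant chance of failure would dominate the expected shortfall. The next lemma guards against this by searching at many scales at once.

**Lemma C.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $r\ge1$, and let $h$ be a power of two with $2\le h\le\sqrt d$. Using at most $r$ messages and $C_0h\log^{(r)}h$ bits, $\mathbf H$ can obtain a product and an upper bound $W$ on its shortfall such that*
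$$\Pr[W>z]\le\left(\frac4{hz}\right)^2\qquad\text{for all }z>0.$$
*In particular, $\mathbb EW\le8/h$.*

*Proof.* A *probe of size $g\ge2$* uses a block of $g^2$ products. Each player takes the set of products in the block for which its own deficit is at most $2/g$. The players then run Lemma C.1 with $n=32g$ and $C=64$. The probe *succeeds* if $\mathbf H$'s list meets her own set. She then knows a product with shortfall at most $4/g$.

Each set has expected size $2g$. The intersection has expected size $4$, and is empty with probability at most $e^{-4}$. By Markov's inequality, each of the three size conditions fails with probability at most $1/16$. A probe therefore fails with probability at most
$$e^{-4}+3/16+1/64<1/4.$$

For each $s=0,\dots,\log h-1$, run $s+1$ independent probes of size $h/2^s$ on disjoint blocks. The blocks fit because $(s+1)h^2/4^s\le d$; blocks for different $s$ may overlap. Since $\log^{(r)}(32h)\le\log^{(r)}h+5$ and $\sum_s(s+1)2^{-s}\le4$, the total cost is $O(h\log^{(r)}h)$.

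Let $W$ be the least value of $4/g$ over successful probes. If none succeeds, take any product and $W=2$. The tail bound is trivial for $z<4/h$ and for $z\ge2$. Otherwise, choose $s$ with $2^s\le hz/4<2^{s+1}$. The event $W>z$ requires all $s+1$ probes at that scale to fail. Its probability is at most $4^{-(s+1)}\le(4/(hz))^2$. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 4.2

By passing to subsequences, we may assume that $k^2/d\to\nu\in[0,\infty]$. Suppose first that $\nu<\infty$. Define
$$G_\nu(t)=\int_0^1(t-\nu u)_+\,du,\qquad\Phi(\nu)=\int_0^\infty e^{-G_\nu(t)}\,dt.$$
We have $G_\nu(t)=t^2/(2\nu)$ for $0\le t<\nu$, and $G_\nu(t)=t-\nu/2$ for $t\ge\nu$. Hence $\Phi(c^2)=c\psi(c)$ and $\Phi(0)=1$, and $\Phi$ is continuous. It suffices to show that $kL_r(d,b)\to\Phi(\nu)$.

**Lower bound.** Let $w=\log^{(r)}b$, which tends to infinity. Fix $t>0$, and apply Lemma B.2 with
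$$\tau=\frac tk,\qquad\Lambda_j=\frac{\log^{(r-j)}b}{w^2}.$$
These parameters are admissible for large $b$. We have $b\tau=tw$, and
$$\log(\Lambda_j/e)=(1+o(1))\log^{(r-j+1)}b.$$
For $j=1$, this gives $\kappa/k\to1$, so
$$\Gamma=\int_0^{\kappa/k}\big(t-(k^2/d)u\big)_+\,du\ \to\ G_\nu(t).$$
For $j\ge2$, it gives $\log(\Lambda_j/e)=(1+o(1))w^2\Lambda_{j-1}$. So each of the $r-1$ summands in Lemma B.2 is $(1+o(1))t/w$. Also $\Lambda_r\tau=t/w$.

Thus $\Pr[kZ>t]\ge e^{-G_\nu(t)}-o(1)$, uniformly over dialogues. Integrating over $t$ with Fatou's lemma gives $\liminf kL_r(d,b)\ge\Phi(\nu)$.

**Upper bound.** Fix $\varepsilon\in(0,1/4)$, $t_0>0$ and $\eta>0$. We run two dialogues in parallel.

The first is that of Lemma C.2, where $h$ is the largest power of two not exceeding $\min\{\sqrt d,\varepsilon k/C_0\}$. It uses at most $\varepsilon b$ bits. Since $\nu<\infty$, we eventually have $h\ge\delta k$, for some $\delta>0$ depending only on $\varepsilon$ and $\nu$.

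The second uses only the first $d'=\min\{d,\lceil k^2/\varepsilon\rceil\}$ products. Note that $k^2/d'\to\nu'=\max\{\nu,\varepsilon\}$. We run Lemma C.1 with $n=\lfloor(1-2\varepsilon)k\rfloor$ and the following inputs.

- The set $S$ contains the products where the first speaker's deficit is at most $\xi=(1-3\varepsilon)k/d'$.
- The set $S'$ contains the products where the other player's deficit is at most $t_0/k$.
- The assistant's labels are its deficits, rounded up to multiples of $\varepsilon/k$.

Both thresholds are $O(1/k)$, so there are $O(1)$ labels. The universe has size $O(n^2)$. Chebyshev's inequality gives $\Pr[|S|>n]\to0$, while $\mathbb E|S'|=O(n)$ and $\mathbb E|S\cap S'|\le t_0$. We can therefore choose a constant $C$ so that, for large $b$, the list contains $S\cap S'$ with probability at least $1-\eta$. The cost is at most $(1-2\varepsilon)b+C'k$. Since $k=o(b)$, the two dialogues together eventually use at most $b$ bits.

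For each listed product, the label plus $\mathbf H$'s own deficit bounds the shortfall from above. The first dialogue supplies one more product, with upper bound $W$. She chooses the product with the smallest upper bound.

Let $0\le t\le t_0$. Suppose that some $i\in S$ has $X_i+Y_i\le t/k$. Then $i\in S\cap S'$, and if $i$ is listed, $kZ\le t+\varepsilon$. The probability that no such $i$ exists is
$$\left(1-\int_0^\xi(t/k-x)_+\,dx\right)^{d'}\le\exp\!\left(-\int_0^{1-3\varepsilon}\big(t-(k^2/d')u\big)_+\,du\right).$$
For $t>t_0$, we use $\Pr[kZ>t]\le\Pr[kW>t]\le16/(\delta t)^2$. Integrating these bounds gives
$$\limsup kL_r(d,b)\le\varepsilon+\eta t_0+\frac{16}{\delta^2t_0}+\int_0^\infty\exp\!\left(-\int_0^{1-3\varepsilon}(t-\nu'u)_+\,du\right)dt.$$
Let $\eta\to0$, then $t_0\to\infty$, and then $\varepsilon\to0$. The inner integral is at least $\frac14(t-\max\{\nu,1\})_+$, so dominated convergence gives the limit $\Phi(\nu)$.

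**The case $\nu=\infty$.** Here we must show that $\sqrt d\,L_r(d,b)\to\sqrt{\pi/2}$. The second bound of Lemma B.3, with $\tau=t/\sqrt d$, gives
$$\liminf\sqrt d\,L_r(d,b)\ge\int_0^\infty e^{-t^2/2}\,dt=\sqrt{\pi/2}.$$
For fixed $c>0$, let $b'=\lfloor c\sqrt d\log^{(r)}\sqrt d\rfloor$. Eventually $b'\le b$, and $b'/\log^{(r)}b'=(c+o(1))\sqrt d$. The finite case and monotonicity in $b$ give $\limsup\sqrt d\,L_r(d,b)\le\psi(c)$. Now let $c\to\infty$. $\square$

### D.2 Proof of Theorem 4.3

Let $w=\log^{(r)}b$.

**Upper bound.** Put $h_0=\min\{\sqrt d,\ b/(C_0w)\}$. If $h_0<2$, then $Z\le2\le4/h_0$. Otherwise, apply Lemma C.2 with the largest power of two $h\le h_0$. This uses at most $b$ bits and gives $\mathbb EZ\le16/h_0$.

**Lower bound.** Apply the two bounds of Lemma B.3 with $\tau=1/(4e(1+2b))$ and $\tau=1/(2\sqrt d)$, respectively. They give $\mathbb EZ=\Omega(1/b)$ and $\mathbb EZ=\Omega(1/\sqrt d)$. It remains to prove $\mathbb EZ=\Omega(w/b)$ when $w\ge64$.

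Put $\lambda=w/64\ge1$ and $\tau=\lambda/b\le1/64$. Define $\Lambda_0=1$ and
$$\log(\Lambda_j/e)=2^{j+3}\lambda\Lambda_{j-1}\qquad(1\le j\le r).$$
In Lemma B.2, we have $\Gamma\le\kappa\tau=1/16$, so the exponential term is at least $7/8$. The sum is at most $\sum_{j\ge2}2^{-j-3}=1/16$.

To bound the last term, let $v_j=2^{j+6}\lambda\Lambda_j$, so that $v_0=w$. Since $v_{j-1}\ge2^{j+5}\lambda$,
$$\log v_j=j+6+\log(e\lambda)+v_{j-1}/4\le v_{j-1}.$$
Because $w>1$, applying $x\mapsto2^x$ to $w$ a total of $r$ times gives exactly $b$. Hence $v_r\le b$, and $\Lambda_r\tau=v_r/(2^{r+6}b)\le1/128$.

Altogether, $\Pr[Z>\tau]\ge3/4$, and so $\mathbb EZ\ge3w/(256b)$. $\square$

### D.3 Proof of Corollary 4.4

Fix $c>0$ and let $b=\lfloor c\sqrt d\log^{(r)}\sqrt d\rfloor$. Theorem 4.2 gives $\sqrt d\,L_r(d,b)\to\psi(c)$. This limit is above $\sqrt2$ for $c<c_*$ and below $\sqrt2$ for $c>c_*$. Since $\sqrt d\,L_{\mathrm{hide}}(d)\to\sqrt2$ and $L_r$ is nonincreasing in $b$, the first claim follows.

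The second claim follows from $L_{\mathrm{hide}}(d)=O(1/\sqrt d)$ and the bound $L_r(d,b)=\Omega(1/b)$ of Theorem 4.3, which is uniform in $r$. $\square$
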